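\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{On the Optimality of Last-Block Subsampling for Bandits:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit algorithms based on subsampling can attain the Lai--Robbins bound without being told which family the rewards come from. Their analysis is, however, far more involved than their description. We give a short, self-contained proof of the theorem of \citet{lbsda} that last-block subsampling is asymptotically optimal in every one-parameter exponential family. Outside negligible events, a suboptimal arm can be the leader at a late round only if the first few rewards of an optimal arm have lost against a long run of consecutive blocks of a single suboptimal arm. A change of measure and a symmetry argument bound the probability of such a run. Models with several optimal arms need no separate treatment.
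\end{abstract}

\section{Introduction}

A learner facing a stochastic bandit draws rewards, one at a time, from $K$ unknown distributions called arms, and tries to collect as much as possible. \citet{lai} determined how often a uniformly good strategy must pull each suboptimal arm. Their bound is attained by upper confidence bound policies \citep{klucb} and by Thompson Sampling \citep{thompson,kkm}, once these are calibrated to the family of the reward distributions.

Subsampling removes the need for calibration. Two arms are compared in a \emph{duel} on samples of equal size, which is done by setting aside part of the longer history. The idea is due to \citet{besa}. \citet{chan} organized the duels around a \emph{leader} and proved that the resulting algorithm, SSMC, is optimal in one-parameter exponential families. \citet{sda} obtained a similar guarantee for random blocks. They also proposed the Last-Block Subsampling Duelling Algorithm (LB-SDA), in which the leader competes with its most recent rewards. Its optimality was established by \citet[Theorem~1]{lbsda}.

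That proof, the only one we know of, has two layers. The first is a general regret decomposition \citep[Lemma~4.1]{sda}, adapted from \citet{chan}, which examines the ways in which the optimal arm can lose the leadership or fail to gain it. The second shows that the optimal arm is pulled often enough, through the \emph{diversity} of the subsamples and an estimate of the \emph{balance function}. Later analyses of duelling algorithms have kept the outline of Chan or of LB-SDA \citep{dirichlet,extreme}.

\paragraph{Scope and contributions}
We replace both layers by one direct estimate of the probability that the leader is suboptimal. Besides basic properties of exponential families, we use only the Chernoff bound, Kolmogorov's maximal inequality and the central limit theorem. The result holds for any number of arms, for discrete or continuous rewards, and without assuming a unique optimal arm. Section~\ref{sec:comparison} says which steps have been removed and which ideas are inherited. \citet{lbsda} also study two modified algorithms, one with limited memory and one with a sliding window. We do not treat these variants.

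\section{Preliminaries}

\paragraph{Bandit model}
Arm $k\in\{1,\dots,K\}$ has distribution $\nu_k$ and mean $\mu_k$. Its $i$-th pull returns $Y_{k,i}\sim\nu_k$. These variables are independent, and are defined whether or not the pull takes place. A \emph{block} is a set of consecutive rewards of one arm, and we write
\[
\bar Y_{k,i:j}=\frac{Y_{k,i}+\dots+Y_{k,j}}{j-i+1},\qquad
\bar Y_{k,n}=\bar Y_{k,1:n},\qquad
S_k(t)=Y_{k,1}+\dots+Y_{k,t}.
\]
We number the arms so that $\mu_1=\mu^\star=\max_k\mu_k$. Other arms may be optimal too. We assume that some arm is suboptimal, since there is otherwise nothing to prove. If $A_t$ is the arm chosen at time $t$, the regret is $\cR_T=\bE\big[\sum_{t=1}^T(\mu^\star-\mu_{A_t})\big]$.

\paragraph{Exponential families}
Each $\nu_k$ has density $e^{\theta_kx-\Psi(\theta_k)}$ with respect to a common measure, where, as usual, the parameter ranges over an open interval. The variances are finite and positive. The mean is strictly increasing in the parameter, and the Kullback--Leibler divergence $\kl(\mu,\mu')$ between the members with means $\mu$ and $\mu'$ is continuous. In particular,
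\begin{equation}\label{eq:kl}
\kl(\mu_k,\mu^\star)=\Psi(\theta_1)-\Psi(\theta_k)-(\theta_1-\theta_k)\mu_k .
\end{equation}
For means $x>\mu_k>y$ of the family, the Chernoff bound reads
\begin{equation}\label{eq:chernoff}
\bP(\bar Y_{k,n}\ge x)\le e^{-n\,\kl(x,\mu_k)},\qquad
\bP(\bar Y_{k,n}\le y)\le e^{-n\,\kl(y,\mu_k)} .
\end{equation}
See \citet{klucb} for these facts. A strategy is \emph{asymptotically optimal} if $\limsup_T\cR_T/\log T$ is at most the constant $\sum_{k:\mu_k<\mu^\star}(\mu^\star-\mu_k)/\kl(\mu_k,\mu^\star)$ in the lower bound of \citet{lai}.

\paragraph{Random walks}
Let $Z_m$ be the sum of the first $m$ terms of a centered i.i.d.\ sequence with variance $\sigma^2\in(0,\infty)$. There is a sequence $\delta_m\to0$ such that, for all $x>0$ and $w,m\ge1$,
\begin{equation}\label{eq:walk}
\bP\Big(\max_{i\le w}|Z_i|\ge x\Big)\le\frac{\sigma^2w}{x^2},\qquad
\sup_{a\in\mathbb R}\bP\big(|a+Z_m|\le x\big)\le\frac{2x}{\sigma\sqrt m}+\delta_m .
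\end{equation}
The first bound is Kolmogorov's inequality. The second follows from the central limit theorem, because the distribution functions converge uniformly and the standard normal density is less than $1$ \citep[see][]{durrett}.

\section{LB-SDA in Exponential Families}

\subsection{Last Block Sampling}

LB-SDA proceeds in rounds, and round $1$ pulls every arm once. Let $N_k(r)$ be the number of pulls of arm $k$ in the first $r$ rounds. The leader $\ell(r)$ is an arm with the largest $N_k(r)$ and, among those, with the largest sum of rewards. Remaining ties may be broken in any way. The other arms are the \emph{challengers}. We call $L(r)=N_{\ell(r)}(r)$ the \emph{level} of round $r$.

In round $r+1$, a challenger $k$ with $n=N_k(r)$ rewards is pulled if
\begin{equation}\label{eq:rule}
n\le f(r)\qquad\text{or}\qquad \bar Y_{k,n}\ge\bar Y_{\ell(r),\,L(r)-n+1:L(r)} .
\end{equation}
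When the second condition holds, we say that $k$ wins its duel. The leader is pulled if and only if no challenger is pulled. Each round pulls at least one arm, and no arm twice, so
\begin{equation}\label{eq:level}
L(r+1)-L(r)\in\{0,1\},\qquad r/K\le L(r)\le r .
\end{equation}

The sampling obligation of LB-SDA is $f(r)=\sqrt{\log r}$. Like \citet{chan}, we only use that $f$ is a fixed nonnegative, nondecreasing function with
\begin{equation}\label{eq:f}
f(r)/\log r\to0,\qquad f(r)/\log\log r\to\infty .
\end{equation}

\subsection{Regret Analysis}

\begin{theorem}[Asymptotic optimality of LB-SDA]\label{th:main}
Let the arms $\nu=(\nu_1,\dots,\nu_K)$ belong to a common one-parameter exponential family, and let $\epsilon>0$. Under LB-SDA, every suboptimal arm $k$ satisfies, for all $T\ge1$,
\[
\bE[N_k(T)]\le\frac{1+\epsilon}{\kl(\mu_k,\mu^\star)}\log T+C_k(\nu,\epsilon).
\]
Consequently,
\[
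\cR_T\le\sum_{k:\mu_k<\mu^\star}\frac{(1+\epsilon)(\mu^\star-\mu_k)}{\kl(\mu_k,\mu^\star)}\log T+C(\nu,\epsilon).
\]
The constants $C_k(\nu,\epsilon)$ and $C(\nu,\epsilon)$ are finite and do not depend on $T$.
\end{theorem}

\begin{remark}
The regret bound printed in \citet[Theorem~1]{lbsda} omits the factors $\mu^\star-\mu_k$. Their argument bounds $\bE[N_k(T)]$ as above. The printed form follows when all gaps are at most $1$, and the Lai--Robbins bound shows that the factors are needed in general.
\end{remark}

All the difficulty lies in the next lemma, which is proved in full in Appendix~\ref{app:analysis}.

\begin{lemma}[Suboptimal leaders]\label{lem:main}
Under LB-SDA, $\;Q:=\sum_{r\ge1}\bP(\mu_{\ell(r)}<\mu^\star)<\infty$.
\end{lemma}

\paragraph{Proof sketch}
The leadership can only pass to an arm whose sum of rewards at the current level is at least as large. Once the sums have concentrated, the mean of the leader therefore cannot decrease. So if $\ell(r)$ is suboptimal, the earlier leaders were suboptimal too. The same rule limits the number of changes of leader while the walks $S_1,\dots,S_K$ do not cross. It follows that one suboptimal arm $k$ keeps the lead over $r/\mathrm{polylog}(r)$ consecutive levels, while arm $1$ is stuck at some sample size $n$. The sample of arm $1$ is then worse than each of $M=r/\mathrm{polylog}(r)$ disjoint blocks of arm $k$. If the two arms had the same distribution, this would have probability at most $1/(M+1)$. The likelihood ratio gives a further factor $e^{-cn}$, and the sampling obligation makes this factor small enough to absorb all the logarithms.

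\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose $x\in(\mu_k,\mu^\star)$ with $\kl(x,\mu^\star)>\kl(\mu_k,\mu^\star)/(1+\epsilon)$, and set
\[
n_0=f(T)+\frac{\log T}{\kl(x,\mu^\star)} .
\]
For each $n\ge1$, there is at most one $r<T$ such that $N_k(r)=n$ and $k$ is pulled in round $r+1$. If $n>n_0$ and $\ell(r)$ is optimal, then $k$ has won its duel. In that case either $\bar Y_{k,n}\ge x$, or some block of length $n$ among the first $T$ rewards of an optimal arm has mean at most $x$. There are at most $KT$ such blocks. By \eqref{eq:chernoff},
\begin{align*}
\bE[N_k(T)]
&\le1+Q+n_0+\sum_{n>n_0}\Big(e^{-n\,\kl(x,\mu_k)}+KTe^{-n\,\kl(x,\mu^\star)}\Big)\\
&\le1+Q+n_0+\frac1{1-e^{-\kl(x,\mu_k)}}+\frac K{1-e^{-\kl(x,\mu^\star)}} .
\end{align*}
The first claim follows from Lemma~\ref{lem:main}, the choice of $x$ and $f(T)=o(\log T)$. The first $T$ pulls occur within the first $T$ rounds, so $\cR_T\le\sum_k(\mu^\star-\mu_k)\bE[N_k(T)]$. This gives the second claim.
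\end{proof}

\subsection{Comparison with the Existing Analysis}\label{sec:comparison}

\paragraph{What is removed}
The earlier proof distinguishes whether the optimal arm has led between rounds $r/4$ and $r$. In one case it sums the probabilities of all possible takeovers. In the other it applies Markov's inequality to the number of lost duels, and splits again according to the sample size of the optimal arm. This leaves the series $\sum_r\bP(N_1(r)\le(\log r)^2)$. Bounding it requires an induction on the changes of leader, an extraction of diverse duels, and a tuned estimate of the balance function.

Here a deterministic monotonicity property (Lemma~\ref{lem:change}) and one use of the pigeonhole principle replace the case analysis, the induction and the extraction. A symmetry argument (Lemma~\ref{lem:streak}) replaces the estimate of the balance function.

\paragraph{What is kept}
The deduction of Theorem~\ref{th:main} from Lemma~\ref{lem:main} is standard \citep{chan,sda,lbsda}. Freezing the sample of the optimal arm and comparing it with disjoint subsamples goes back to \citet{besa}, and the event in Lemma~\ref{lem:streak} is a truncated form of the one that defines their balance function. The likelihood ratio bound is that of \citet{chan}. The observation behind Lemma~\ref{lem:change} appears in \citet[Appendix~A.2]{lbsda}, where it serves to count the rounds won by leaders.

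\paragraph{What is added}
Lemma~\ref{lem:calm} has no counterpart in the earlier proof, and is vacuous when the means are distinct. When arms with equal means alternate as leaders, the blocks that arm $1$ meets are selected according to their own rewards, so they cannot simply be treated as independent samples. The lemma lets us take a union bound over a short list of runs of blocks fixed in advance. We never need to condition on the trajectory of the algorithm.

\appendix

\section{Analysis of the Leader}\label{app:analysis}

Section~\ref{app:main} states three auxiliary results and deduces Lemma~\ref{lem:main} from them. Section~\ref{app:aux} proves them. Intervals of levels are intervals of integers.

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

Fix $\eta>0$ so small that distinct means of arms differ by at least $2\eta$, all the numbers $\mu_k\pm\eta$ are means of the family, and
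\[
c:=\min_{k:\mu_k<\mu^\star}\big\{\kl(\mu_k,\mu^\star)-(\theta_1-\theta_k)\eta\big\}>0 .
\]
The first auxiliary result holds on every trajectory. The other two concern the rewards alone and do not involve the algorithm.

\begin{lemma}[Change of leader]\label{lem:change}
If round $u$ has level $t=L(u)>f(u)$, then $S_{\ell(u+1)}(t)\ge S_{\ell(u)}(t)$.
\end{lemma}

\begin{definition}
An interval $W$ is \emph{calm} if, for all arms $j\ne k$ with $\mu_j=\mu_k$, the difference $S_j-S_k$ is positive throughout $W$ or negative throughout $W$.
\end{definition}

\begin{lemma}[Calm windows]\label{lem:calm}
There is a constant $b_0$, depending only on $\nu$, such that the following holds for all integers $b\ge b_0$ and $w\ge1$. With probability at least $1-2^{-b}$, at least one of the windows $W_i=(ibw-w,\,ibw]$, $i=1,\dots,b$, is calm.
\end{lemma}

\begin{lemma}[Losing streaks]\label{lem:streak}
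For a suboptimal arm $k$ and integers $s\ge0$ and $n,M\ge1$, the event
\[
\cB_M(k,s,n)=\Big\{\bar Y_{1,n}\le\mu_k+\eta\ \text{ and }\ \bar Y_{1,n}<\min_{1\le j\le M}\bar Y_{k,\,s+(j-1)n+1:s+jn}\Big\}
\]
has probability at most $e^{-cn}/(M+1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Fix a round $r$ and set
\[
b=\lceil(\log r)^2\rceil,\qquad M=\Big\lfloor\frac r{2Kb^4}\Big\rfloor,\qquad w=2b^2M .
\]
We take $r$ so large that $b\ge\max(b_0,K)$, that $M\ge\max(b,\sqrt r)$, and that $f(u)<u/K$ for all $u\ge M$. By \eqref{eq:level}, Lemma~\ref{lem:change} then applies to every round whose level exceeds $M$.

The windows $W_1,\dots,W_b$ of Lemma~\ref{lem:calm} lie in $(M,L(r)]$, because $(b-1)w\ge M$ and $b^2w\le r/K$. Cut each window into $2b$ \emph{cells} of the form $(s,s+bM]$. This gives $2b^2$ cells, all deterministic. By the \emph{rounds of} a window or a cell we mean the rounds $u\le r$ whose level belongs to it. They are consecutive, and they satisfy $u\ge L(u)>M$.

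Let $\cE$ be the event that, for every arm $k$, every block of length at least $b$ among its first $r$ rewards has its mean in $(\mu_k-\eta,\mu_k+\eta)$. By \eqref{eq:chernoff}, $\bP(\cE^c)\le2Kr^2e^{-\omega b}$ for some $\omega>0$ that does not depend on $r$. On $\cE$,
\begin{equation}\label{eq:order}
\text{if $\mu_j<\mu_k$, each such block of arm $j$ has a smaller mean than each such block of arm $k$.}
\end{equation}

Suppose that $\cE$ holds, that some window $W$ is calm, and that $\ell(r)$ is suboptimal. Steps 1--3 show that a losing streak occurs in one of the cells.

\medskip\noindent\textbf{Step 1: the leaders in $W$ are suboptimal.}
By Lemma~\ref{lem:change} and \eqref{eq:order}, we have $\mu_{\ell(u)}\le\mu_{\ell(u+1)}$ whenever $u<r$ and $L(u)>M$. Hence $\mu_{\ell(u)}\le\mu_{\ell(r)}<\mu^\star$ for every round $u$ of $W$.

\medskip\noindent\textbf{Step 2: in some cell, nothing changes.}
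The sums $S_1(t),\dots,S_K(t)$ are ranked in the same strict order for all $t\in W$. This follows from \eqref{eq:order} for arms with different means, and from calmness for arms with equal means. By Lemma~\ref{lem:change}, each change of leader during the rounds of $W$ moves up in this order, so there are fewer than $K$ such changes. The nondecreasing positive integer $\min(N_1(u),b)$ changes fewer than $b$ times. Since $W$ has $2b\ge K+b$ cells, there is a cell $(s,s+bM]$ during whose rounds both quantities are constant:
\[
\ell(u)=k,\qquad\min(N_1(u),b)=n .
\]
By Step 1, arm $k$ is suboptimal.

\medskip\noindent\textbf{Step 3: arm $1$ loses throughout this cell.}
Let $s<t<s+bM$, and let $u$ be the round with $L(u)=t$ and $L(u+1)=t+1$. Both $u$ and $u+1$ are rounds of the cell, so $N_k(u)=t$ and $N_k(u+1)=t+1$. Thus the leader is pulled in round $u+1$, and arm $1$ is not. By \eqref{eq:rule},
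\[
N_1(u)>f(u)\ge f(M)\qquad\text{and}\qquad\bar Y_{1,N_1(u)}<\bar Y_{k,\,t-N_1(u)+1:t} .
\]
In view of \eqref{eq:order}, the last inequality forces $N_1(u)<b$. Therefore $N_1(u)=n$ and $f(M)<n<b$.

We may now take $t=s+n,\,s+2n,\dots,s+Mn$, which gives
\[
\bar Y_{1,n}<\bar Y_{k,\,s+(j-1)n+1:s+jn}\qquad(j=1,\dots,M).
\]
Averaging over $j$ and using $\cE$, with $Mn\ge b$, we also get $\bar Y_{1,n}<\bar Y_{k,\,s+1:s+Mn}<\mu_k+\eta$. Hence $\cB_M(k,s,n)$ occurs.

\medskip\noindent\textbf{Step 4: union bound.}
There are fewer than $K$ choices for $k$, and $2b^2$ choices for the cell. Lemmas~\ref{lem:calm} and~\ref{lem:streak} give
\[
\bP(\mu_{\ell(r)}<\mu^\star)\le2Kr^2e^{-\omega b}+2^{-b}+\frac{2Kb^2}{M+1}\sum_{n>f(M)}e^{-cn} .
\]
The first two terms are $O(r^{-2})$. Since $M+1\ge r/(2Kb^4)$ and $M\ge\sqrt r$, the third is
\[
O\bigg(\frac{(\log r)^{12}\,e^{-cf(\sqrt r)}}{r}\bigg).
\]
By \eqref{eq:f}, $e^{-cf(\sqrt r)}\le(\log r)^{-14}$ for large $r$. So $\bP(\mu_{\ell(r)}<\mu^\star)=O\big(1/(r(\log r)^2)\big)$, which is summable.
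\end{proof}

\subsection{Proof of Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Let $k=\ell(u)$ and $j=\ell(u+1)$. We may assume $j\ne k$. Arm $k$ is not pulled in round $u+1$, since it would then be the only arm with $t+1$ rewards and would remain the leader. So $N_k(u+1)=t$ and $N_j(u+1)\in\{t,t+1\}$.

If $N_j(u+1)=t$, the tie-breaking rule gives $S_j(t)\ge S_k(t)$. Otherwise $j$ was pulled while it had $t>f(u)$ rewards. It therefore won its duel, which again means $S_j(t)\ge S_k(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calm}]
Let $\cF_i$ be generated by the first $ibw$ rewards of all the arms. The event that $W_i$ is calm belongs to $\cF_i$, so it suffices to show that $\bP(W_i\text{ is not calm}\mid\cF_{i-1})\le1/2$.

For two arms $j\ne k$ with equal means, $D=S_j-S_k$ is a centered random walk whose steps have variance $\sigma^2\in(0,\infty)$. Put $s=ibw-w$ and $x=b^{1/4}\sigma\sqrt w$. The walk keeps a strict sign on $W_i$ unless
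\[
\max_{t\in W_i}|D(t)-D(s)|\ge x\qquad\text{or}\qquad|D(s)|\le x .
\]
The steps after time $(i-1)bw$ are independent of $\cF_{i-1}$, and $D(s)$ is the sum of $(b-1)w$ of them and an $\cF_{i-1}$-measurable term. By \eqref{eq:walk}, the conditional probabilities of these two events add up to at most
\[
\frac1{\sqrt b}+\frac{2b^{1/4}}{\sqrt{b-1}}+\sup_{m\ge b-1}\delta_m .
\]
This bound does not depend on $w$ or $i$, and it tends to $0$ as $b\to\infty$. For $b$ large enough, its sum over the finitely many pairs $j,k$ is at most $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:streak}]
Let $\bP'$ be the law of the rewards when $Y_{1,1},\dots,Y_{1,n}$ are drawn from $\nu_k$ instead of $\nu_1$. By \eqref{eq:kl}, on the event $\cB=\cB_M(k,s,n)$ we have
\[
\frac{d\bP}{d\bP'}=\exp\Big(n\big[(\theta_1-\theta_k)(\bar Y_{1,n}-\mu_k)-\kl(\mu_k,\mu^\star)\big]\Big)\le e^{-cn} .
\]
Under $\bP'$, the $M+1$ block means in the definition of $\cB$ are i.i.d. At most one of them can be strictly smaller than all the others, so $\bP'(\cB)\le1/(M+1)$ by symmetry. Hence $\bP(\cB)\le e^{-cn}/(M+1)$.
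\end{proof}

\end{document}
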